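# Exact minimax risk for error density estimation in the high-dimensional sparse linear model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies uniform estimation of the error density in a sparse linear model, after sure screening on an independent sample has retained at most $d\asymp n^\gamma$ predictors, $0\le\gamma<1$. The errors are centered, with variance at most $\sigma^2$ and a bounded eighth moment, and the $r$th derivative of their density is bounded by $L$ for an integer $r\ge1$. When a normal density of variance $\sigma^2$ meets the last two constraints strictly, we find the minimax risk over the least favorable design, including its constant. For $\gamma\le(2r-1)/(2r+1)$ it is asymptotically the risk for observed errors. For larger $\gamma$ it is governed by Favard's constant, and for Lipschitz densities it is asymptotic to $\pi L\sigma\{d/[2(3\gamma-1)n\log n]\}^{1/2}$. The upper bound is attained by a deconvolution estimator tuned with the class parameters, and it needs no moment or eigenvalue condition on the covariates. Gaussian covariates are least favorable.

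**Keywords** High-dimensional sparse linear model · Error density · Exact minimax constant · Deconvolution · Bohr–Favard inequality

## 1 Introduction

The density of the regression errors enters prediction intervals, model checks and the variance of robust estimators. Since the errors are not observed, it is usually estimated from residuals. With few covariates little is lost: Efromovich (2005) showed in nonparametric regression that even the sharp constant of the mean integrated squared error can be retained.

The situation changes when the dimension grows. Mammen (1996) showed that the empirical distribution of residuals from a $d$-dimensional fit can be dominated by bias when $d^2/n\to\infty$. Chen and Lockhart (2001) obtained the classical limit for arbitrary designs when $d^3\log^2d/n\to0$. Chatterjee et al. (2015) proved an oracle property for adaptive Lasso residuals under sufficient sparsity.

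The closest work is Zou and Cui (2020), who applied a kernel estimator to the residuals of refitted cross-validation (Fan et al. 2012). They assume sure screening with $O(n^\gamma)$ selected variables, sub-exponential errors, a sparse eigenvalue condition, and slightly more than $4k$ moments for the covariates, with $\gamma<1-1/k$. For a Lipschitz density and the best bandwidth, their Theorem 3 gives the uniform rate

$$
n^{-1/3}(\log n)^{2/3}+n^{1/(2k)}\,n^{-(1-\gamma)/2}\log n. \tag{1}
$$

In this paper the relation between sparsity and accuracy under sure screening is determined exactly. Let $n$ be the size of the refitting sample and $d\asymp n^\gamma$ the number of retained variables. Consider centered $L$-Lipschitz densities with variance at most $\sigma^2$ and a bounded eighth moment, and let $B$ be the largest value that such a density can take. If the normal density meets the Lipschitz and eighth moment constraints strictly, the minimax uniform risk over the least favorable design is asymptotic to

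$$
\Big(\frac{BL\log n}{n}\Big)^{1/3}\quad(\gamma\le1/3),\qquad\quad
\pi L\sigma\sqrt{\frac{d}{2(3\gamma-1)\,n\log n}}\quad(\gamma>1/3). \tag{2}
$$

For $\gamma>1/3$ this improves (1) by a factor of order $n^{1/(2k)}(\log n)^{3/2}$, and the upper bound requires neither condition on the covariates. We prove the corresponding result for every integer smoothness. We know of no earlier determination of the exact risk when the dimension grows.

Several ingredients come from earlier work. El Karoui and Purdom (2018) proposed deconvolving a normal component from prediction errors for use in the bootstrap. We also use a deconvoluting kernel (Stefanski and Carroll 1990). For an arbitrary design, however, the law to be removed depends on the unknown error law, and we estimate it through a fixed-point equation. A different self-deconvolution problem, for the prior of the coefficients, is studied by Fan et al. (2026). Irregular designs are handled by the row reweighting of Cohen et al. (2015).

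The first constant in (2), and the method used for it, are those for direct observations (Korostelev 1993; Donoho 1994; Korostelev and Nussbaum 1999). High-frequency perturbations and dominating bias are familiar in supersmooth deconvolution (Fan 1991; Butucea and Tsybakov 2008). To obtain the second constant we must show that no use of the joint law of all the residuals can recover higher frequencies than their marginal laws do.

Section 2 constructs the estimator, Sect. 3 states the conditions and theorems, and Sect. 4 contains the proofs. The results are asymptotic, and no simulations are reported.

## 2 Methodology for error density estimation

Consider the model

$$
y_i=X_i^{\mathrm T}\beta+e_i,\qquad i=1,\dots,n,
$$

where $\beta\in\mathbb R^p$ has support $M_0$. The errors are i.i.d. with mean zero, variance at most $\sigma^2$, density $f$ and characteristic function $\varphi$. A set $\hat M$ of at most $d$ variables has been selected on a separate sample. Write $x_i$ for the restriction of $X_i$ to $\hat M$, and put $\rho=d/n$. The estimator is built in three steps.

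**Step 1: refitting.** Fix $0<\epsilon\le1/20$. Lemma 1 of Cohen et al. (2015) states that, for any matrix with at most $d$ columns and any $\delta>0$, the rows can be multiplied by weights $w_i\in[0,1]$, at most $d/\delta$ of them different from one, so that all leverages are at most $\delta$. Apply it to the rows $x_i$ with $\delta=\rho/\epsilon$. Let $u_i^{\mathrm T}$ be the rows of a matrix whose columns form an orthonormal basis for the column space of the weighted design. Then

$$
\sum_iu_iu_i^{\mathrm T}=\mathrm{Id},\qquad |u_i|^2\le\rho/\epsilon,\qquad\sum_i|u_i|^2\le d.
$$

Put each index into a fitting set $J$ independently with probability $\alpha$, and let $H=\sum_{j\in J}u_ju_j^{\mathrm T}$. We use one of two splits.

* **Split (a).** Take $\alpha=\epsilon$ and keep all $i\notin J$ with $w_i=1$. Put $\lceil\epsilon n\rceil$ of them in $I_0$ and the rest in $I$.
* **Split (b).** Take $\alpha=1-\epsilon$ and keep all $i\notin J$ with $w_i=1$ and $|u_i|^2\le\rho/(1-2\epsilon)$. Divide them evenly between $I_0$ and $I$.

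Redraw $J$ until $H\succeq(1-\epsilon)\alpha\,\mathrm{Id}$ and the number of kept indices is at least $(1-3\epsilon)n$ in (a), or $\epsilon^2n/2$ in (b). For $i\in I_0\cup I$ and $j\in J$, set

$$
a_{ij}=w_ju_i^{\mathrm T}H^{-1}u_j,\qquad \hat e_i=y_i-\sum_{j\in J}a_{ij}y_j.
$$

These are the prediction errors of weighted least squares fitted on $J$. If $M_0\subset\hat M$, then $\hat e_i=e_i-\Delta_i$, where $\Delta_i=\sum_{j\in J}a_{ij}e_j$. Hence $\hat e_i$ has characteristic function $\varphi\,\psi_i^\varphi$, where for any function $\chi$ we write

$$
\psi_i^\chi(t)=\prod_{j\in J}\chi(-a_{ij}t).
$$

**Step 2: a pilot estimator.** Because the $a_{ij}$ are small, $\psi_i^\varphi$ involves $\varphi$ only near zero. For $|t|\le1/\sigma$, let $\Pi_t$ be the projection of $\mathbb C$ onto the convex set

$$
D_t=\{z:\ |z|\le1,\ |z-1|\le\sigma^2t^2/2\}.
$$

Let $\mathcal Q$ be the set of Borel functions $\chi$ on $[-1/\sigma,1/\sigma]$ with $\chi(t)\in D_t$. It contains the restriction of $\varphi$. Define $\tilde\varphi$ as the fixed point in $\mathcal Q$ of the map

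$$
\chi(t)\mapsto\Pi_t\Big[\hat\Phi(t)+\chi(t)\{1-\bar\psi^\chi(t)\}\Big], \tag{3}
$$

where $\hat\Phi(t)$ and $\bar\psi^\chi(t)$ are the averages over $i\in I_0$ of $\exp(\mathrm it\hat e_i)-\mathrm it\hat e_i$ and $\psi_i^\chi(t)$. Lemma 4 shows that this map is a contraction for large $n$, so $\tilde\varphi$ can be found by iteration.

**Step 3: deconvolution.** A *kernel of order $r$* will mean a real Schwartz function $K$ with two properties. Its Fourier transform $\varphi_K(t)=\int\exp(\mathrm itx)K(x)\,dx$ is supported in some interval $[-\Omega,\Omega]$, and $\delta_0-K=\Psi^{(r)}$ as distributions for some integrable $\Psi$. With $m=\#I$ and bandwidth $h$, define

$$
\hat f_n(x)=\frac1m\sum_{i\in I}K_i(x-\hat e_i),\qquad
K_i(z)=\operatorname{Re}\frac1{2\pi}\int\exp(-\mathrm itz)\frac{\varphi_K(ht)}{\psi_i^{\tilde\varphi}(t)}\,dt .
$$

## 3 The asymptotics for the error density estimator

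We use the following conditions.

* $\mathbf C_0$. The design and $\hat M$ are jointly independent of $(e_1,\dots,e_n)$. For a deterministic $d\asymp n^\gamma$ with $0\le\gamma<1$, the event $\mathcal E_n=\{M_0\subset\hat M,\ \#\hat M\le d\}$ has probability tending to one.
* $\mathbf C_1$. For an integer $r\ge1$, $f$ belongs to the class $\mathcal F$ of densities such that $f^{(r-1)}$ is $L$-Lipschitz, $\int xf=0$, $\int x^2f\le\sigma^2$ and $\int x^8f\le\mu$.
* $\mathbf C_2$. The $N(0,\sigma^2)$ density $\phi_\sigma$ satisfies $\|\phi_\sigma^{(r)}\|_\infty<L$, and $105\sigma^8<\mu$.

**Remark 1** Condition $\mathbf C_0$ is the sure screening assumption of Zou and Cui (2020), with a deterministic bound on the model size. Nothing else is assumed about the design, which may be fixed, dependent, heavy-tailed or singular. Condition $\mathbf C_2$ is used only for the lower bound. By the usual interpolation inequalities, the members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz. We put $B=\sup_{f\in\mathcal F}\|f\|_\infty$.

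Two constants describe the risk:

$$
A_r=\sup\{g(0):\|g\|_2\le1,\ \|g^{(r)}\|_\infty\le1\},\qquad
\kappa_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}.
$$

The second is Favard's constant. In particular, $A_1=(3/2)^{1/3}$, $\kappa_1=\pi/2$ and $\kappa_2=\pi^2/8$. Put $\gamma_r=(2r-1)/(2r+1)$ and $\theta=(r+\tfrac12)(\gamma-\gamma_r)$, and define

$$
\Gamma_n=\begin{cases}
A_r\,L^{1/(2r+1)}\Big(\dfrac{2B\log n}{(2r+1)n}\Big)^{r/(2r+1)},&\gamma\le\gamma_r,\\[3mm]
\kappa_r\,L\Big(\dfrac{\sigma^2d}{\theta\,n\log n}\Big)^{r/2},&\gamma>\gamma_r.
\end{cases}
$$

Let $E_*$ denote expectation given the design, $\hat M$ and the split.

**Theorem 1** *Suppose $\mathbf C_0$ and $\mathbf C_1$ hold. Fix $\epsilon$ and a kernel of order $r$. Let $n^{-1/3}\le h\le n^{-c}$ for some $c>0$, and let $\rho/h^2=O(\log n)$. Put*

$$
\tau^2=\max_{i\in I}\sum_{j\in J}a_{ij}^2,\qquad\Lambda=\exp\{\sigma^2\Omega^2\tau^2/(2h^2)\}.
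$$

*Then for either split, on $\mathcal E_n$, uniformly in $f$, $\beta$ and the design,*

$$
E_*\|\hat f_n-f\|_\infty\le L\|\Psi\|_1h^r+(1+o(1))\,\Lambda\|K\|_2\sqrt{\frac{2B\log(1/h)}{mh}}.
$$

**Theorem 2** *Suppose $\mathbf C_0$ and $\mathbf C_1$ hold. For every $\eta>0$, one can choose the split, $\epsilon$, $K$ and $h$ so that the following hold.*

*(i) For all large $n$, on $\mathcal E_n$, uniformly in $f$, $\beta$ and the design,*

$$
E_*\|\hat f_n-f\|_\infty\le(1+\eta)\Gamma_n.
$$

*(ii) If $f$ has moments of all orders and, almost surely, $\mathcal E_n$ holds for all large $n$, then $\|\hat f_n-f\|_\infty=O(\Gamma_n)$ a.s.*

For the converse we reveal a set of $d$ columns containing the support. For a law $\mathsf P$ of the resulting $n\times d$ design, independent of the errors, let

$$
\mathcal R_n(\mathsf P)=\inf_{\tilde f}\ \sup_{f\in\mathcal F,\ \beta\in\mathbb R^d}E\|\tilde f-f\|_\infty,
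$$

where the infimum is over all estimators.

**Theorem 3** *Suppose $\mathbf C_2$ holds and $d\asymp n^\gamma$ with $0\le\gamma<1$. If the design has i.i.d. $N(0,1)$ entries, then $\mathcal R_n(\mathsf P)\ge(1-o(1))\Gamma_n$. For $\gamma\le\gamma_r$ this bound holds for every design, even when $\beta$ is known.*

**Corollary 1** *Under the assumptions of Theorem 3, $\sup_{\mathsf P}\mathcal R_n(\mathsf P)=(1+o(1))\Gamma_n$, and the Gaussian design attains the supremum asymptotically. For $r=1$, $\Gamma_n$ is given by (2).*

**Remark 2** For $\gamma\le\gamma_r$, the unknown coefficients do not affect even the constant, and the threshold $\gamma_r$ tends to one as the smoothness increases. For $\gamma>\gamma_r$, the data determine $\varphi$ up to frequency $\{\theta n\log n/(\sigma^2d)\}^{1/2}$. The risk is then the error of recovering $f$ from these frequencies alone.

**Remark 3** Independent irrelevant columns carry no information, so Theorem 3 applies to the sparse model with $d$ nonzero coefficients and any $p\ge d$. If screening uses $o(n)$ further observations, Corollary 1 also gives the exact constant in terms of the total sample size. If it uses half of the data, as in Zou and Cui (2020), the order remains optimal, but we do not claim that the constant does. The tuning uses $(r,\sigma,L,B,d)$ for $\gamma\le\gamma_r$ and only $(r,\sigma,d,\gamma)$ for $\gamma>\gamma_r$. Adaptation to these parameters, and exact constants without sure screening, are not treated here.

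## 4 Appendix: Proofs of main results

Constants $c,C$ may depend on the class, $\epsilon$, $K$, the sequences $d$ and $h$, and the moment order $q$ below. They do not depend on $n$, $\beta$ or the design. Until the proof of Theorem 3 we work on $\mathcal E_n$, conditionally on the design, $\hat M$ and the split. For a random variable $Y$, write $\|Y\|_{(q)}=(E|Y|^q)^{1/q}$.

**Lemma 1** *(i) There are kernels of order $r$ with $\Omega=1$ and $\|\Psi\|_1\le\kappa_r+\epsilon$.*

*(ii) There are kernels of order $r$ with $\|K\|_2+\|\Psi\|_1\le A_r+\epsilon$.*

*Proof* Take a real Schwartz function $K_0$ whose Fourier transform is supported in $(-1,1)$ and equals one near zero. All moments of $\delta_0-K_0$ vanish, so its $r$-fold primitive $\Psi_0$ is integrable. For any real Schwartz function $\chi$ with compact spectrum, $K_0-\chi^{(r)}$ is a kernel of order $r$ with $\Psi=\Psi_0+\chi$.

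(i) Restrict the spectrum of $\chi$ to $(-1,1)$. By the Hahn–Banach theorem, $\inf_\chi\|\Psi_0+\chi\|_1=(\Psi_0*u)(0)$ for some $u$ with $\|u\|_\infty\le1$ whose spectrum avoids $(-1,1)$. The function $g=\Psi_0*u$ is bounded, its spectrum avoids $(-1,1)$, and $g^{(r)}=u-K_0*u=u$. The Bohr–Favard inequality (see Hörmander 1954) states that every bounded real function with this spectral gap satisfies $\|g\|_\infty\le\kappa_r\|g^{(r)}\|_\infty$. This proves (i).

(ii) Allow any compact spectrum and apply the Hahn–Banach theorem in $L^2\oplus L^1$. The infimum of $\|K\|_2+\|\Psi\|_1$ equals $(K_0*g+\Psi_0*u)(0)$ for some $g,u$ with $\|g\|_2\le1$, $\|u\|_\infty\le1$ and $(\chi^{(r)}*g)(0)=(\chi*u)(0)$ for all such $\chi$. These $\chi$ are dense in the Schwartz space, so $u=g^{(r)}$. The infimum is therefore $g(0)\le A_r$. □

**Lemma 2** *In Step 1, a draw of $J$ is accepted with probability tending to one, uniformly in the design. For an accepted draw, $x_i=\sum_ja_{ij}x_j$, $\min(\#I,\#I_0)\ge cn$, and*

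$$
\max_{i,j}|a_{ij}|+\max_i\sum_ja_{ij}^2+\max_j\sum_ia_{ij}^2\le C\rho,\qquad\|(a_{ij})\|_{\rm op}\le C. \tag{4}
$$

*Moreover, $m\ge(1-5\epsilon)n$ for split (a), and $\tau^2\le(1+5\epsilon)\rho$ for split (b).*

*Proof* By the matrix Chernoff bound (Tropp 2012, Theorem 1.1), the condition on $H$ fails with probability at most $d\exp\{-\epsilon^3\alpha/(2\rho)\}\to0$. At most $\epsilon n$ weights differ from one. At most $(1-2\epsilon)n$ indices have $|u_i|^2>\rho/(1-2\epsilon)$. Thus at least $(1-\epsilon)n$ indices are eligible in (a), and at least $\epsilon n$ in (b). The size requirements follow from the law of large numbers.

There is a linear map $T$ with $w_jx_j=Tu_j$ for all $j$. When $w_i=1$, this gives $\sum_ja_{ij}x_j=THH^{-1}u_i=x_i$. Finally,

$$
|a_{ij}|\le\|H^{-1}\|\,|u_i||u_j|,\qquad\sum_ja_{ij}^2\le u_i^{\mathrm T}H^{-1}u_i,\qquad\sum_ia_{ij}^2\le|H^{-1}u_j|^2,
$$

and $\|(a_{ij})\|_{\rm op}\le\|H^{-1}\|$. This proves (4). In (b) it gives $\tau^2\le\rho/\{(1-2\epsilon)(1-\epsilon)^2\}\le(1+5\epsilon)\rho$. □

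In the next two lemmas $q\ge2$, and the constants depend on a bound for $E|e_1|^{4q}$. Condition $\mathbf C_1$ covers $q=2$. By (4) and the Marcinkiewicz–Zygmund inequality, $\|\Delta_i\|_{(4q)}\le C\sqrt\rho$, and the same holds with one summand of $\Delta_i$ removed.

**Lemma 3** *Let $G$ be the average of $g_i(\Delta_i)$ over $I$ or over $I_0$, where the deterministic $C^2$ functions $g_i$ satisfy*

$$
|g_i'(z)|+\rho|g_i''(z)|\le D(1+z^2/\rho).
$$

*Then $\|G-EG\|_{(q)}\le CD/\sqrt n$.*

*Proof* Let $m'\ge cn$ be the number of terms, and put $\Delta_{ij}=\Delta_i-a_{ij}e_j$. Taylor expansion in $e_j$ at zero gives

$$
G=G_j+e_jb_j+R_j,\qquad b_j=\frac1{m'}\sum_ia_{ij}g_i'(\Delta_{ij}),
$$

where $G_j$ and $b_j$ do not involve $e_j$. Between $\Delta_{ij}$ and $\Delta_i$ we have $1+z^2/\rho\le C(1+\Delta_{ij}^2/\rho)(1+e_j^2)$. Therefore, with $\partial_j=\partial/\partial e_j$,

$$
|R_j|+|b_j-\partial_jG|\le\frac{CD}{n\rho}\sum_ia_{ij}^2\,(1+\Delta_{ij}^2/\rho)(1+e_j^4).
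$$

By independence and (4), the right side has $L^q$ norm at most $CD/n$. The operator norm bound gives $\sum_j|\partial_jG|^2\le Cn^{-2}\sum_i|g_i'(\Delta_i)|^2$. Together these imply

$$
\Big\|\Big(\sum_j|b_j|^2\Big)^{1/2}\Big\|_{(q)}\le CD/\sqrt n. \tag{5}
$$

Enumerate $J$, and let $E_j$ denote expectation given its first $j$ errors. Then

$$
G-EG=\sum_je_jE_{j-1}b_j+\sum_j(E_j-E_{j-1})R_j.
$$

By the martingale square function inequality (Burkholder 1973), the second sum has norm at most $C(\sum_j\|R_j\|_{(q)}^2)^{1/2}\le CD/\sqrt n$. By the martingale Rosenthal inequality in the same paper, the first has norm at most $C\|(\sum_j|E_{j-1}b_j|^2)^{1/2}\|_{(q)}$. The inequality of Stein (1970, Chapter IV) bounds this by $C\|(\sum_j|b_j|^2)^{1/2}\|_{(q)}$, and (5) completes the proof. □

Give $\mathcal Q$ the complete metric induced by

$$
\|\chi\|_*=\sup_{0<|t|\le1/\sigma}|\chi(t)|/t^2,
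$$

a local version of the Fourier metric of Gabetta et al. (1995).

**Lemma 4** *For large $n$, the map (3) is a contraction, and $\big\|\,\|\tilde\varphi-\varphi\|_*\big\|_{(q)}\le C/\sqrt n$.*

*Proof* Members of $\mathcal Q$ have modulus at most one. Telescoping the products and using (4), we get for $|t|\le1/\sigma$

$$
|\bar\psi^\chi(t)-\bar\psi^{\chi'}(t)|\le C\rho t^2\|\chi-\chi'\|_*,\qquad|1-\bar\psi^\chi(t)|\le C\rho.
$$

Since $\Pi_t$ is nonexpansive, (3) has Lipschitz constant at most $C\rho\le1/2$. If $\hat\Phi$ is replaced by its mean $\Phi=\varphi\bar\psi^\varphi$, the fixed point is $\varphi$. Hence $\|\tilde\varphi-\varphi\|_*\le2\|\hat\Phi-\Phi\|_*$.

The function $Z(t)=\{\hat\Phi(t)-\Phi(t)\}/t^2$ is the centered average over $I_0$ of $\xi_t(\hat e_i)$, where

$$
\xi_t(x)=-\int_0^x(x-v)\exp(\mathrm itv)\,dv.
$$

For $\xi=\xi_t$ or $\xi=\partial_t\xi_t$, we have $|\xi^{(l)}(x)|\le C(1+|x|^{3-l})$ for $l=0,1,2$.

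Given the errors in $J$, the terms $\xi(\hat e_i)$ are independent. Their average therefore differs from its conditional mean by $O(n^{-1/2})$ in $L^q$. That conditional mean is the average of $g(\Delta_i)$ with $g(z)=E\xi(e_1-z)$, and Lemma 3 applies to it with $D=C$. Thus $\|Z(t)\|_{(q)}+\|Z'(t)\|_{(q)}\le C/\sqrt n$ uniformly in $t$. The result follows from $\sup|Z|\le|Z(0)|+\int_{-1/\sigma}^{1/\sigma}|Z'|$. □

**Proof of Theorem 1.** Put $\lambda=\rho/h^2=O(\log n)$. For $|t|\le\Omega/h$ we have $|a_{ij}t|\le C\lambda h$, which is polynomially small. So for $\chi\in\mathcal Q$ we may define $\log\psi_i^\chi(t)=\sum_j\log\chi(-a_{ij}t)$ with the principal logarithm. Since $|\chi(u)|\ge1-\sigma^2u^2/2$,

$$
|\psi_i^\chi(t)|^{-1}\le(1+o(1))\Lambda,\qquad i\in I,\quad|t|\le\Omega/h. \tag{6}
$$

Let $E'$ denote expectation given the errors in $J\cup I_0$, and let $K_h=h^{-1}K(\cdot/h)$. We decompose

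$$
\hat f_n-f=(K_h*f-f)+\operatorname{Re}(R+U)+S,\qquad S=\hat f_n-E'\hat f_n,
$$

where

$$
R(x)=\frac1{2\pi}\int\exp(-\mathrm itx)\varphi(t)\varphi_K(ht)\,\frac1m\sum_{i\in I}\exp(-\mathrm it\Delta_i)\Big\{\frac1{\psi_i^{\tilde\varphi}(t)}-\frac1{\psi_i^\varphi(t)}\Big\}dt,
$$

$$
U(x)=\frac1{2\pi}\int\exp(-\mathrm itx)\varphi(t)V(ht)\,dt,\qquad
V(v)=\frac{\varphi_K(v)}m\sum_{i\in I}\Big\{\frac{\exp(-\mathrm iv\Delta_i/h)}{\psi_i^\varphi(v/h)}-1\Big\}.
$$

Because $\delta_0-K=\Psi^{(r)}$, the first term satisfies $\|K_h*f-f\|_\infty\le L\|\Psi\|_1h^r$.

*The term $R$.* The logarithms of $\psi_i^{\tilde\varphi}(t)$ and $\psi_i^\varphi(t)$ differ by at most $C\rho t^2\|\tilde\varphi-\varphi\|_*$. By (6), their reciprocals differ by at most $C\Lambda\rho t^2\|\tilde\varphi-\varphi\|_*$. Since $f$ is a Lipschitz density, Plancherel's identity gives

$$
\int_{|t|\le\Omega/h}t^2|\varphi(t)|^2dt\le Ch^{-2}\|f(\cdot+h/\Omega)-f\|_2^2\le C/h.
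$$

By the Cauchy–Schwarz inequality, $\int_{|t|\le\Omega/h}t^2|\varphi(t)|\,dt\le Ch^{-2}$. Hence $\|R\|_\infty\le C\lambda\Lambda\|\tilde\varphi-\varphi\|_*$.

*The term $U$.* The function $V$ is $C^2$ and supported in $[-\Omega,\Omega]$, with $V(0)=0$ and $EV\equiv0$. Its inverse Fourier transform $\nu$ has integral zero, so

$$
U(x)=\int\{f(x-hy)-f(x)\}\nu(y)\,dy.
$$

Consequently,

$$
\|U\|_\infty\le Ch\int|y\,\nu(y)|\,dy\le Ch(\|V\|_2+\|V''\|_2).
$$

Near zero, $|(\log\varphi)'(u)|\le C|u|$ and $|(\log\varphi)''(u)|\le C$. So the first two derivatives in $v$ of $\log\psi_i^\varphi(v/h)$ are $O(\lambda)$. For $l\in\{0,2\}$ and fixed $v$, set

$$
g_i(z)=\partial_v^l\big\{\varphi_K(v)\exp(-\mathrm ivz/h)/\psi_i^\varphi(v/h)\big\}.
$$

Then $h|g_i'(z)|+h^2|g_i''(z)|\le C(1+\lambda)^2\Lambda(1+z^2/h^2)$. As $\rho\le h$ and $1+z^2/h^2\le(1+\lambda)(1+z^2/\rho)$, Lemma 3 applies with $D=C(1+\lambda)^3\Lambda/h$. Integrating over $v$, and using Lemma 4 for $R$, we obtain

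$$
\big\|\,\|R\|_\infty+\|U\|_\infty\big\|_{(q)}\le C(\log n)^3\Lambda/\sqrt n. \tag{7}
$$

Since $h\le n^{-c}$, this is polynomially smaller than the second term in the theorem.

*The term $S$.* This function is bounded and has spectrum in $[-\Omega/h,\Omega/h]$. Thus $\|S'\|_\infty\le(\Omega/h)\|S\|_\infty$, and $\|S\|_\infty\le(1+o(1))S^*$, where $S^*$ is the supremum of $|S|$ over the grid $\mathcal G=(h/\log n)\mathbb Z$.

By (6), $\|K_i\|_\infty\le C\Lambda/h$ and $\|K_i\|_2^2\le(1+o(1))\Lambda^2\|K\|_2^2/h$. The conditional variance $v(x)$ of $S(x)$ is therefore at most

$$
\bar v=(1+o(1))B\Lambda^2\|K\|_2^2/(mh).
$$

The sampling theorem gives $\sum_{x\in\mathcal G}K_i(x-z)^2=h^{-1}(\log n)\|K_i\|_2^2$ for every $z$. Hence $\sum_{x\in\mathcal G}v(x)\le C\bar v\,h^{-1}\log n$.

Take $\zeta=\{2\log(1/h)/\bar v\}^{1/2}$. The conditionally independent summands of $\zeta S(x)$ are bounded by $C\{\log n/(nh)\}^{1/2}=o(1)$. Bernstein's bound for the moment generating function and convexity yield

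$$
E'\cosh\{\zeta S(x)\}-1\le\exp\{(1+o(1))\zeta^2v(x)/2\}-1\le\frac{v(x)}{\bar v}\,h^{-1-o(1)}.
$$

Summing over the grid, we find

$$
E'\cosh(\zeta S^*)\le h^{-2-o(1)}. \tag{8}
$$

Jensen's inequality now gives

$$
E'S^*\le(2+o(1))\log(1/h)/\zeta=(1+o(1))\{2\bar v\log(1/h)\}^{1/2}.
$$

Combining this with the bias bound and with (7) for $q=2$ proves the theorem. □

**Proof of Theorem 2.** (i) Suppose first that $\gamma\le\gamma_r$. Use split (a), a kernel from Lemma 1(ii), and

$$
h=\Big\{\frac{2B\log n}{(2r+1)L^2n}\Big\}^{1/(2r+1)}. \tag{9}
$$

Then $\Gamma_n=A_rLh^r$. Also $\rho/h^2\to0$, even when $\gamma=\gamma_r$, so $\Lambda\to1$. Theorem 1 bounds the risk by $(1+o(1))(1-5\epsilon)^{-1/2}(A_r+\epsilon)Lh^r$.

Now suppose that $\gamma>\gamma_r$. Use split (b), a kernel from Lemma 1(i), and

$$
h^2=\frac{(1+6\epsilon)\sigma^2\rho}{\theta\log n}.
$$

Then $nh^{2r+1}=n^{\theta+o(1)}$, while $\Lambda^2\le n^{\theta(1+5\epsilon)/(1+6\epsilon)}$. The second term in Theorem 1 is thus $o(h^r)$, and the risk is at most $(1+o(1))(\kappa_r+\epsilon)Lh^r$.

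In both cases a small enough $\epsilon$ proves (i).

(ii) In both cases $\Lambda\{\log n/(nh)\}^{1/2}=O(\Gamma_n)$. By (8) and Markov's inequality, $\|S\|_\infty>C\Gamma_n$ has conditional probability at most $n^{-2}$ for large $C$. The right side of (7) is at most $Cn^{-c}\Gamma_n$, with $c$ independent of $q$. Taking $q$ large gives the same probability bound for $\|R\|_\infty+\|U\|_\infty>\Gamma_n$. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 3 for $\gamma>\gamma_r$.** By rescaling, assume $\sigma=1$, and write $\phi=\phi_1$. Fix a small $\epsilon>0$ and put

$$
h^2=(1-\epsilon)^2\rho/(\theta\log n).
$$

*Two densities.* The Euler spline

$$
\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}\cos\{(2j+1)x\}}{(2j+1)^{r+1}}
$$

equals $\kappa_r$ at zero. Its $r$th derivative is a square wave of modulus one. Take a Fejér mean of high order and multiply it by $\omega(\eta x)$, where $\eta$ is small and $\omega$ is a real Schwartz function with compact spectrum and $|\omega|\le\omega(0)=1$. After a dilation and a multiplication by factors close to one, we obtain a real Schwartz function $w$ such that

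$$
\text{the spectrum of }w\text{ is a compact subset of }\{|t|\ge1\},\qquad\|w^{(r)}\|_\infty<1,\qquad w(0)\ge(1-\epsilon)\kappa_r.
$$

Let $W$ be the Schwartz function with $W'''=w$, and let $x_0$ be a zero of $\phi^{(r)}$. Define

$$
F(x)=\frac{Lh^{r+3}}{\phi(x_0)}W\Big(\frac{x-x_0}h\Big),\qquad g=\frac{(\phi F)'''}{\phi},\qquad f_\pm=\phi\,(1\pm g).
$$

Explicitly, $g=F'''-3xF''+3(x^2-1)F'-(x^3-3x)F$. Multiplication by a polynomial does not enlarge the spectrum. Therefore $g(x_0+hy)=h^rw_h(y)$, where the spectrum of $w_h$ lies in that of $w$, and $w_h\to Lw/\phi(x_0)$ in the Schwartz space. In particular $\|g\|_\infty\to0$, and

$$
g(x)=\int_{|t|\ge1/h}\exp(\mathrm itx)\tilde g(t)\,dt,\qquad\|\tilde g\|_\infty\le Ch^{r+1},\qquad\|\tilde g\|_1\le Ch^r. \tag{10}
$$

Since $\phi g$ is a third derivative, $f_\pm$ have mass one, mean zero and variance one. Their eighth moments tend to $105<\mu$. Uniformly in $x$,

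$$
f_\pm^{(r)}(x)=\phi^{(r)}(x)\pm L\frac{\phi(x)}{\phi(x_0)}\,w^{(r)}\Big(\frac{x-x_0}h\Big)+o(1).
$$

The first term is $o(1)$ for $|x-x_0|\le\sqrt h$, and the second is $o(1)$ elsewhere. By $\mathbf C_2$, $f_\pm\in\mathcal F$ for large $n$. Moreover,

$$
f_+(x_0)-f_-(x_0)=(2+o(1))Lh^rw(0). \tag{11}
$$

*Reduction to residuals.* Let $P$ be the projection onto the column space of the design $X$, and let $Q=\mathrm{Id}-P$. The data are equivalent to $(X,Qe,\beta+X^+e)$. Give $\beta$ a centered isotropic normal prior. As its variance tends to infinity with $n$ fixed, the total variation distance between this triple and $(X,Qe,\beta)$ tends to zero under either density. It therefore suffices to show that the laws of $(X,Qe)$ under $f_+$ and $f_-$ have distance $o(1)$.

Let $E_0$ refer to standard normal errors. The likelihood ratio of $(X,Qe)$ under $f_+$, relative to $\phi$, is

$$
\mathcal L=E_0\Big[\prod_i\{1+g(e_i)\}\ \Big|\ X,Qe\Big].
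$$

We show that $E_0\mathcal L^2\to1$. The same argument applies to $-g$.

*A representation of the second moment.* Let $e,e'$ be conditionally independent copies given $(X,Qe)$, and put $u=(e+e')/\sqrt2$ and $v=(e-e')/\sqrt2$. Then

$$
E_0\mathcal L^2=E\prod_iT(u_i,v_i),\qquad T(u,v)=\Big\{1+g\Big(\frac{u+v}{\sqrt2}\Big)\Big\}\Big\{1+g\Big(\frac{u-v}{\sqrt2}\Big)\Big\}.
$$

We can write $u=\sqrt2Q\zeta_0+P\zeta_1$ and $v=P\zeta_2$, with independent standard normal vectors $\zeta_0,\zeta_1,\zeta_2$. Since $P$ is uniformly distributed, the law of $(u,v)$ is invariant under simultaneous rotations. It is thus determined by the three independent variables

$$
|v|^2\sim\chi^2_d,\qquad\frac{u^{\mathrm T}v}{|v|}\sim N(0,1),\qquad|u_\perp|^2\sim\chi^2_{d-1}+2\chi^2_{n-d}, \tag{12}
$$

where $u_\perp$ is the part of $u$ orthogonal to $v$.

Now take standard normal vectors $U,V\in\mathbb R^n$ and variables

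$$
b\sim\mathrm{Beta}\Big(\frac d2,\frac{n-d}2\Big),\qquad b'\sim\mathrm{Beta}\Big(\frac{d-1}2,\frac{n-d}2\Big),
$$

all independent. Put $s^2=2-b'$. By the beta–gamma relations, the pair $(sU,\sqrt b\,V)$ has the first and third laws in (12). Its middle variable is $sZ$, where $Z=U^{\mathrm T}V/|V|$ is standard normal and independent of $(b,b',V,U_\perp)$. Weighting by

$$
\mathcal W=s\exp\{-(s^2-1)Z^2/2\}\le\sqrt2
$$

makes $sZ$ standard normal and independent of those variables. Therefore

$$
E_0\mathcal L^2=E\Big[\mathcal W\prod_iT(sU_i,\sqrt b\,V_i)\Big]=E\big[(1+\delta_n)^n\,\tilde E\mathcal W\big]. \tag{13}
$$

Here $1+\delta_n=E[T(sU_1,\sqrt b\,V_1)\mid b,b']$. Under $\tilde E$, with $b,b'$ fixed, the pairs $(U_i,V_i)$ are i.i.d. with density $T(sU_i,\sqrt b\,V_i)/(1+\delta_n)$ relative to the standard normal law.

This density tends to one uniformly and is even in $V_i$. Hence $\tilde EU_iV_i=0$, $\tilde EU_i^2V_i^2\to1$, $\tilde EV_i^2\to1$, and higher moments are bounded. Lyapunov's theorem and the law of large numbers show that $Z$ is asymptotically standard normal under $\tilde E$, uniformly in $b,b'$. The weight $\mathcal W$ is a uniformly bounded and Lipschitz function of $Z$, with mean one under $N(0,1)$. Thus $\tilde E\mathcal W\to1$ uniformly.

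*Bounding $\delta_n$.* Given $b,b'$, the two arguments of $g$ in $T$ have joint characteristic function

$$
\exp\{-s^2(t+t')^2/4-b(t-t')^2/4\}.
$$

Put $\bar b=\min(b,1/2)$. For $|t|,|t'|\ge1/h$,

$$
\frac{s^2(t+t')^2+b(t-t')^2}4\ge\frac{(1-\bar b)(t+t')^2}4+\frac{\bar b(t^2+t'^2)}2\ge\frac{(t+t')^2}8+\frac{\bar b}{h^2}.
$$

Each argument separately has variance at least $1/2$. From (10),

$$
|\delta_n|\le C\exp\{-1/(4h^2)\}+Ch^{2r+1}\exp(-\bar b/h^2).
$$

On the event $b\ge(1-\epsilon)\rho$, this gives

$$
n|\delta_n|\le o(1)+n^{\theta+o(1)}\,n^{-\theta/(1-\epsilon)}\to0.
$$

The complement has probability at most $2\exp(-cd)$, by chi-square tail bounds for $b=\chi^2_d/(\chi^2_d+\chi^2_{n-d})$. On that complement, $n|\delta_n|\le o(1)+Cdh^{2r-1}=o(d)$, so its contribution to (13) vanishes. Hence $E_0\mathcal L^2\to1$.

The two mixtures thus have total variation distance $o(1)$. Le Cam's two-point inequality and (11) give

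$$
\mathcal R_n(\mathsf P)\ge(1-o(1))Lh^rw(0)\ge(1-o(1))(1-\epsilon)^{r+1}\Gamma_n.
$$

Letting $\epsilon\to0$ completes this case. □

**Proof of Theorem 3 for $\gamma\le\gamma_r$.** Take $\beta=0$, so that the errors are observed. We adapt the argument of Korostelev and Nussbaum (1999) to the moment constraints in $\mathcal F$.

*Cancelling moments.* Finitely many moments of a function in $C_c^\infty$ can be cancelled by adding $\sum_jc_jN^{-1-j}p_j(x/N)$, where the $p_j\in C_c^\infty(1,2)$ are biorthogonal to the monomials. For large $N$ the correction has support disjoint from that of the original function. It is also arbitrarily small in $L^2$ and, together with its derivatives, in $L^\infty$.

Take a nearly extremal function for $A_r$. Its derivatives up to order $r$ are bounded, so we may apply a wide cutoff, mollify, and cancel moments. This gives $w\in C_c^\infty$, orthogonal to $1,x,x^2$, with

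$$
\|w\|_2\le1-\epsilon,\qquad\|w^{(r)}\|_\infty\le1-\epsilon,\qquad w(0)\ge(1-2\epsilon)A_r.
$$

*A base density.* Choose a member of $\mathcal F$ whose maximum is close to $B$. Mix it with a small multiple of $\phi_{\sigma'}$, where $\sigma'$ is slightly smaller than $\sigma$, and convolve with a very narrow normal density. By $\mathbf C_2$, the result is a smooth $f_1\in\mathcal F$ that meets all inequality constraints strictly, with $f_1(x_1)>(1-\epsilon)B$ at some point $x_1$.

Take a bump with values in $[0,1]$ that equals one near zero, cancel its moments up to order $r+2$, and integrate $r$ times. This gives $p_0\in C_c^\infty$, orthogonal to $1,x,x^2$, with $p_0^{(r)}=1$ near zero and $\|1-p_0^{(r)}\|_\infty$ arbitrarily close to one. For small fixed $\eta$, the density

$$
f_0(x)=f_1(x)-f_1^{(r)}(x_1)\,\eta^r\,p_0\{(x-x_1)/\eta\}
$$

belongs to $\mathcal F$ and has eighth moment below $\mu$. On some fixed interval around $x_1$ it satisfies $f_0\ge(1-\epsilon)B$ and $|f_0^{(r)}|\le\epsilon L$.

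*Testing.* With $h$ from (9), place functions $g_l(x)=Lh^rw\{(x-z_l)/h\}$ in $N_n\asymp1/h$ disjoint cells of length $O(h)$ inside this interval. For large $n$, every $f_0+\sum_l\omega_lg_l$ with $\omega_l=\pm1$ belongs to $\mathcal F$. Also,

$$
n\int g_l^2/f_0\le a^2:=\frac{2(1-\epsilon)\log n}{2r+1}.
$$

Give the signs independent uniform priors. The law of the cell counts does not depend on the signs. With probability tending to one, all counts are $1+o(1)$ times their means. Given the counts, the testing problems in different cells are independent.

Fix such counts and a cell. Let $\xi_i$ be the values of $g_l/f_0$ at the observations in the cell. They are uniformly $o(1)$ and are centered under $f_0$. By Chebyshev's inequality, with $f_0$-probability at least $1/2$,

$$
\Big|\sum_i\xi_i\Big|\le2a\qquad\text{and}\qquad\sum_i\xi_i^2\le(1+o(1))a^2.
$$

On this event, both likelihood ratios $\prod_i(1\pm\xi_i)$ are at least $\exp\{-2a-(1+o(1))a^2/2\}$. The Bayes error for $\omega_l$ is half the $f_0$-mean of the smaller ratio, so it is at least $n^{-(1-\epsilon+o(1))/(2r+1)}$.

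Since $N_n=n^{1/(2r+1)+o(1)}$, the probability of recovering every sign tends to zero. For any estimator $\tilde f$, a wrong sign of $\tilde f(z_l)-f_0(z_l)$ forces an error of at least $Lh^rw(0)\ge(1-2\epsilon)\Gamma_n$. Letting $\epsilon\to0$ completes the proof. □

**Proof of Corollary 1.** Apply Theorem 2(i) with $\hat M=\{1,\dots,d\}$ and average over the design. Since $\eta$ is arbitrary, $\sup_{\mathsf P}\mathcal R_n(\mathsf P)\le(1+o(1))\Gamma_n$. Theorem 3 gives the reverse inequality. □
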